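# Sparse Non-Gaussian Component Analysis: a Polynomial-Time Threshold near √d, Assuming Planted Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse non-Gaussian component analysis (SNGCA), introduced in [13], turns a sample in $\mathbb R^d$ into a polytope that lies close to the non-Gaussian subspace. Its recovery guarantee is informative when a signal-to-noise ratio $\kappa$ exceeds a multiple of $d^{3/2}$. This article studies how far that requirement can be lowered for general test functions. We show that $\kappa$ of order $\sqrt d$ suffices in polynomial time, by a sharper analysis of the semidefinite program of [12]. If the planted clique conjecture holds, no polynomial-time procedure succeeds on all inputs at a ratio $o(\sqrt d/\log^4 d)$, although a constant ratio suffices with unlimited computation. Under the bipartite version of the conjecture, the same barrier, with $\log^7 d$, appears for suitable test functions on i.i.d. samples from the model. Unconditionally, procedures that see the polytope only through polynomially many convex projections need $\kappa$ of order at least $d/\log d$.

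*Keywords:* dimension reduction, convex projection, rounding ellipsoid, semidefinite relaxation, planted clique

*Mathematical Subject Classification:* 62G05, 62H25, 68Q17, 90C22

## 1 Introduction

High dimensional data often become tractable once their informative part is assumed to lie in a subspace of small dimension. *Non-Gaussian Component Analysis* (NGCA) [5] defines this subspace as the one that carries all deviations from normality. It estimates the subspace from empirical averages of test functions and their gradients.

Diederichs, Juditsky, Spokoiny and Schütte [13] combine the test functions under an $\ell_1$-constraint and $d$ linear constraints. The resulting vectors form a polytope $K$ within some distance $\varrho$ of the target subspace. Their method, SNGCA, projects probe vectors on $K$ and takes the longest axes of an ellipsoid that rounds the projections. If the signal has strength $\lambda^*$ and $\kappa=\lambda^*/\varrho^2>2$, their Theorem 3 bounds the squared error by $4d^{3/2}/(\kappa-2)$.

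Diederichs, Juditsky, Nemirovski and Spokoiny [12] replaced the probes and the ellipsoid by a semidefinite program. Under a population form of the signal condition, they obtain an error of order $\bar\delta^2/\lambda^*$ when this quantity is small. Here $\bar\delta$ bounds the estimation error for a *single* test function. The dimension does not appear, but $\bar\delta$ can exceed $\varrho$ by nearly $\sqrt d$: the linear constraints can force the coefficients to spread out, so that the errors average. In that case this guarantee still needs $\kappa$ of order nearly $d$.

We ask which $\kappa$ is needed when the test functions are arbitrary. For a one-dimensional target, the orders are as follows.

| Procedure | Sufficient | Necessary |
|---|---|---|
| Unlimited computation | $1$ | $1$ |
| Polynomial time | $\sqrt d$ | $\sqrt d/\log^4 d$, assuming planted clique |
| Polynomially many convex projections | $d$, given informative probes | $d/\log d$ |

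The middle row is the main result. We also construct an NGCA model and test functions for which a sample has $\kappa$ within logarithmic factors of $\sqrt d$. Assuming the bipartite planted clique conjecture, no polynomial-time estimator recovers the target in this model, whatever use it makes of the sample.

Other work on the complexity of NGCA measures the signal by moments of the non-Gaussian component. This includes the algorithms of [19, 15] and the statistical query and sum-of-squares lower bounds of [10, 11]. These results do not address the ratio $\kappa$. Inapproximability results for related geometric quantities appear in [4, 20].

Several of our tools are borrowed.

- The upper bound extends an argument used for the $\ell_2/\ell_1$ ratio on a nullspace [8, 16], and combines it with the classical bound on projection constants.
- The bound for probes adapts the oracle argument of [7].
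- Deriving the hardness of sparse Gaussian models from planted cliques follows [3, 18, 6]. Tuples of vertices were used to amplify a planted clique in [1].

The new part of the lower bounds is the construction of hard inputs on which the *entire* polytope $K$ is thin around the target, at nearly the largest possible ratio.

Section 2 fixes the setting and treats convex projections. Section 3 gives the polynomial-time guarantee and Section 4 the lower bounds. The proofs are collected in the appendix.

## 2 Non-Gaussian Component Analysis

### 2.1 The setup

Let $X_1,\dots,X_N$ be independent, with mean zero and density
$$\rho(x)=\phi_{0,\Sigma}(x)\,q(Tx),\qquad x\in\mathbb R^d. \tag{1}$$
Here $\phi_{0,\Sigma}$ is a centered normal density, $q$ is smooth and $T$ has rank $m$. The *target subspace* $\mathcal I$ is the row space of $T$, and $\Pi^*$ is the orthogonal projector on it. For test functions $h_1,\dots,h_L$, let $U$ and $G$ be the $d\times L$ matrices with columns
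$$\hat\eta_l=N^{-1}\sum_i\nabla h_l(X_i),\qquad \hat\gamma_l=N^{-1}\sum_i X_ih_l(X_i).$$
Put
$$\mathcal C=\{c\in\mathbb R^L:\|c\|_1\le1,\ Gc=0\},\qquad K=U\mathcal C .$$

The recovery step of [13] rests on two properties.

**(A1)** $\|(I-\Pi^*)b\|_2\le\varrho$ for every $b\in K$.

**(A2)** There are $\hat\beta_j\in K$ and $\beta_j\in\mathcal I$ with $\|\hat\beta_j-\beta_j\|_2\le\varrho$, and weights $\mu_j\ge0$ summing to one, such that $\sum_j\mu_j\beta_j\beta_j^\top\succeq\lambda^*\Pi^*$.

Theorem 2 of [13] supplies one admissible $\varrho$ in (A1), and (A2) is the hypothesis of Theorem 3 there. We allow any $\varrho,\lambda^*>0$ for which both properties hold, and write $\kappa=\lambda^*/\varrho^2$. The loss of a projector $\hat\Pi$ of rank $m$ is
$$\varepsilon(\hat\Pi)=\mathrm{Tr}[(\hat\Pi-\Pi^*)^2]=2\,\mathrm{Tr}[(I-\hat\Pi)\Pi^*].$$

A procedure receives $U,G,m,\varrho,\lambda^*$ and may be randomized. We say that it *works at level* $\kappa_0(d)$ if it achieves $\varepsilon(\hat\Pi)\le1$ with probability at least $1/2$ whenever (A1) and (A2) hold with $m=1$ and $\kappa\ge\kappa_0(d)$. This asks only for an angle of at most $45^\circ$ to the target.

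Below, $C$ is an absolute constant that may change from line to line, limits are taken as $d\to\infty$, and $\mathbf 1_S$ is the indicator vector of a set $S$.

### 2.2 Recovering the target subspace

**Unlimited computation.** By (A2), every symmetric $P\preceq I$ satisfies
$$\lambda^*\,\mathrm{Tr}[(I-P)\Pi^*]\le\max_j\beta_j^\top(I-P)\beta_j. \tag{2}$$
Let $\hat\Pi$ minimize $\max_{b\in K}\|(I-\Pi)b\|_2$ over projectors of rank $m$. Then $\|(I-\hat\Pi)\beta_j\|_2\le2\varrho$, and (2) gives $\varepsilon(\hat\Pi)\le8/\kappa$.

The order $1/\kappa$ is optimal. For $\kappa\ge4$, the input $U=\sqrt{\lambda^*}e_1$, $G=0$ satisfies (A1) and (A2) for both lines in a plane that make angles $\pm\kappa^{-1/2}$ with $e_1$.

**Convex projections.** The *convex projection* of a probe $\xi\in\mathbb R^d$ is the point of $K$ nearest to $\xi$. For a positive definite $B$, write $\mathcal E_r(B)=\{x:x^\top Bx\le r^2\}$.

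**Theorem 1.** *Let $\kappa>1$ and $d\ge2$.*

1. *Assume (A1) and (A2), and suppose that the convex hull $\mathcal S$ of the $\pm\hat\beta_j$ satisfies $\mathcal E_1(B)\subseteq\mathcal S\subseteq\mathcal E_{\sqrt d}(B)$. Then the projector on the $m$ longest axes of $\mathcal E_1(B)$ has*
$$\varepsilon(\hat\Pi)\le\frac{2d}{(\sqrt\kappa-1)^2}.$$
2. *There is a random input with $m=1$ and $L=2d+1$, satisfying (A1) and (A2) with ratio $\kappa$, such that every procedure which sees $U,G$ only through $J$ adaptively chosen convex projections has*
$$\mathbb P\big(\varepsilon(\hat\Pi)\le1\big)\le2(J+1)\exp\{-d/(C\kappa)\}.$$

The proof is in Appendix B.1. Thus $d^{3/2}$ can be replaced by $d$ in [13]. With polynomially many probes, no choice of probes or of ellipsoid gains more than a further logarithm.

## 3 Algorithms

### 3.1 The semidefinite estimator

We use the equality-constrained program (18) of [12]. Define
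$$\Phi(P)=\max\Big\{\mathrm{Tr}[(I-P)UWU^\top]:\ W\succeq0,\ \sum_{l,l'}|W_{ll'}|\le1,\ GW=0\Big\}.$$
Let $\hat P$ minimize $\Phi$, up to an additive error $\varrho^2$, over $\{0\preceq P\preceq I,\ \mathrm{Tr}P=m\}$. Let $\hat\Pi$ project on $m$ principal eigenvectors of $\hat P$. The function $\Phi$ is convex and is evaluated by a bounded semidefinite program, so the computation takes polynomial time.

### 3.2 Accuracy and refinement

We measure the error of a single test function by
$$\delta=\min_{\Lambda\in\mathbb R^{d\times d}}\ \max_l\big\|(I-\Pi^*)(\hat\eta_l-\Lambda\hat\gamma_l)\big\|_2 .$$
In model (1), integration by parts gives $\mathbb E[\hat\eta_l-\Sigma^{-1}\hat\gamma_l]\in\mathcal I$. Hence $\delta$ is at most the error bound $\bar\delta$ that enters the result of [12].

**Theorem 2.** *Assume (A1) and (A2), with any $m$.*

1. *We have $\delta\le\sqrt d\,\varrho$ and*
$$\varepsilon(\hat\Pi)\le\frac{16(\varrho\delta+2\varrho^2)}{\lambda^*}\le\frac{16(\sqrt d+2)}{\kappa}.$$
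2. *If $\kappa\ge100\sqrt d$, then polynomially many further linear programs yield a projector $\tilde\Pi$ with $\varepsilon(\tilde\Pi)\le98m^2/\kappa$.*

The proof is in Appendix B.2. The first part replaces $\delta^2$ by $\varrho\delta$. The second shows that, for fixed $m$, the optimal order $1/\kappa$ is attained in polynomial time as soon as $\kappa\ge100\sqrt d$.

## 4 Lower bounds

We use two conjectures in the form given in [6]. In both, a test succeeds if the sum of its error probabilities stays bounded away from one.

**Planted clique.** If $k=o(\sqrt n)$, no randomized polynomial-time test distinguishes $G(n,1/2)$ from the same graph with a uniformly placed clique of size $k$.

**Bipartite planted clique.** The same holds for a $k_1\times k_2$ biclique in a random bipartite graph with edge probability $1/2$ and polynomially related sides $n_1,n_2$, provided that $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$.

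Our planted sets have polynomial size, so with high probability they do not occur by chance. An algorithm that finds them with probability $1/2-o(1)$ therefore gives a successful test. We count arithmetic operations and draws of normal or uniform variables as unit steps.

### 4.1 Synthetic inputs

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $k=k(d)$ be an integer with $d^{2/5}\le k\le\sqrt d$. If a polynomial-time procedure works at level*
$$\frac{k^3}{C_0\,d\log^4d},$$
*then a clique of size $2k$ planted in $G(2d,1/2)$ can be found in polynomial time with probability at least $1/2-o(1)$.*

*Consequently, under the planted clique conjecture, no polynomial-time procedure works at a level $o(\sqrt d/\log^4d)$.*

The proof is in Appendix B.3. The nonzero columns of $U$ are entrywise products of pairs of columns of the signed adjacency matrix, so about $k^2/2$ of them carry signal. The matrix $G$ forces every large admissible combination to spread over about $d$ columns. When $k$ is close to $\sqrt d$, this suppresses the noise and keeps most of the signal.

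If hardness is assumed only for cliques of size $n^{1/2-\theta}$, for every $\theta>0$, the theorem still excludes every level $d^{1/2-\theta}$.

### 4.2 Application to sampled data

Theorem 3 leaves open whether such inputs arise from model (1), and whether access to the sample would help. The next construction answers both questions.

Let $d^{2/5}\le k\le\sqrt d$ and set
$$N=d^2,\qquad n=\lceil d^{5/2}/k\rceil,\qquad p=d/n,\qquad a=(100\log d)^{-1/2}.$$
For $S\subset\{1,\dots,d\}$ of size $k$, consider
$$\mathbb P_S=(1-p)\,\mathcal N(0,I)+\tfrac p2\,\mathcal N(a\mathbf 1_S,I)+\tfrac p2\,\mathcal N(-a\mathbf 1_S,I).$$
Its density is $\phi_{0,I}(x)\,[1-p+pe^{-a^2k/2}\cosh(a\mathbf 1_S^\top x)]$. This is model (1) with $\Sigma=I$ and $\mathcal I=\mathbb R\mathbf 1_S$.

For each three-element set $\alpha\subset\{1,\dots,d\}$, draw a uniform sign vector $\Xi_\alpha\in\{\pm1\}^d$, independently of everything else. The test functions are
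$$h_\alpha(x)=\prod_{j\in\alpha}\tanh x_j+d^{-1/2}\,\Xi_\alpha^\top x,\qquad h_j(x)=x_j\quad(1\le j\le d). \tag{3}$$
They do not depend on $S$ or on the sample. A smooth cutoff outside $[-d,d]^d$ makes them bounded, and leaves $U,G$ unchanged with probability $1-o(1)$.

**Theorem 4.** *Let $X_1,\dots,X_N$ be drawn independently from $\mathbb P_S$, and use the test functions (3).*

1. *For every $S$, with probability $1-o(1)$, properties (A1) and (A2) hold with*
$$\varrho=\frac{C\log^{3/2}d}{\sqrt N},\qquad \kappa\ge\frac{k^3}{C\,d\log^7d}.$$
2. *Let $k=o(\sqrt d)$ and let $S$ be uniformly random. Under the bipartite planted clique conjecture, no polynomial-time estimator, given the sample and the test functions, achieves $\varepsilon(\hat\Pi)\le1$ with probability at least $1/2$ for all large $d$.*

The proof is in Appendix B.4. By the choice of $k$, the ratio $\kappa$ can exceed any prescribed sequence that is $o(\sqrt d/\log^7d)$. The exhaustive estimator of Section 2.2 then has loss at most $8/\kappa\to0$, with high probability. The second part covers estimators that change the test functions, and in particular it covers structural adaptation.

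In this example the column $h_1(x)=x_1$ alone has an error of order $\sqrt{d/N}$, while $\varrho$ is $N^{-1/2}$ up to logarithms. So the gap between $\bar\delta$ and $\varrho$ does occur on sampled data.

## 5 Conclusion

Under (A1) and (A2), the exponent $3/2$ of [13] can be lowered to $1$ for the original method, given informative probes, and to $1/2$ in polynomial time. The exponent $1$ is optimal for polynomially many convex projections. The exponent $1/2$ is optimal if the planted clique conjecture holds.

The logarithmic factors remain open. Our lower bounds concern guarantees for general test functions. They do not exclude better ones for a particular family, such as the random ridge functions used in the experiments of [13].

## Appendix A: Auxiliary results

Write $\|w\|_*=\|w\|_1+\sqrt d\,\|w\|_2$.

Sort the coordinates of $w$ by magnitude and cut them into blocks of length $s$. The $\ell_2$-norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$-norm of the preceding block. Hence $w$ is a sum of $s$-sparse vectors $w^{(i)}$ with
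$$\sum_i\|w^{(i)}\|_2\le\|w\|_2+s^{-1/2}\|w\|_1. \tag{4}$$

The first lemma is a standard estimate of Kashin type.

**Lemma 1.** *Let $\Xi$ be a $d\times M$ matrix of independent uniform signs, with $M\le d^3$. With probability $1-o(1)$,*
$$\|w\|_*\le C\sqrt{\log d}\,\big(\|w\|_1+d^{-1/2}\|\Xi w\|_1\big)\quad\text{for all }w. \tag{5}$$
*For each fixed $w$, with probability at least $1-1/d$,*
$$d^{-1/2}\|\Xi w\|_1\le2\sqrt d\,\|w\|_2. \tag{6}$$

*Proof.* Put $f(w)=d^{-1}\|\Xi w\|_1$. Khintchine's inequality gives $\|w\|_2/\sqrt2\le\mathbb Ef(w)\le\|w\|_2$. Since $\mathrm{Var}f(w)\le\|w\|_2^2/d$, Chebyshev's inequality gives (6).

Let $D=\sup_{\|w\|_1\le1}(\mathbb Ef(w)-f(w))$. By symmetrization and contraction,
$$\mathbb ED\le\frac2d\,\mathbb E\max_{l\le M}\Big|\sum_{i\le d}\Xi_{il}\Big|\le2\sqrt{\frac{2\log(2M)}d}.$$
Changing one row changes $D$ by at most $1/d$. By the bounded differences inequality, $D\le C\sqrt{(\log d)/d}$ with probability $1-o(1)$. Now (5) follows from $\|w\|_2/\sqrt2\le f(w)+D\|w\|_1$. ∎

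**Lemma 2.** *Let $A$ be an $r\times M$ sign matrix whose rows are i.i.d. with identity second moment matrix. Let $d^{1/3}\le r\le d\le M\le d^2$. With probability $1-o(1)$,*
$$\|Aw\|_2\le2\sqrt r\,\|w\|_2+C\log^2d\;\|w\|_1\quad\text{for all }w.$$

*Proof.* We use the restricted isometry theorem for bounded orthonormal systems [14, Theorem 12.31]. It states that if $r\ge Cs\log^4M$, then with probability at least $1-M^{-\log^3M}$, every $s$-sparse unit vector $w$ satisfies $|r^{-1}\|Aw\|_2^2-1|\le1/2$. Take $s$ of order $r/\log^4d$ and apply (4). ∎

**Lemma 3.** *Assume (A1) and (A2) with $\mathcal I=\mathbb R\mathbf 1_Q$, where $|Q|=(1+o(1))k$ and $\kappa\to\infty$. Given a rank-one projector with $\varepsilon(\hat\Pi)\le1$, one linear program yields a set $\hat Q$ with $|\hat Q\triangle Q|=o(k)$.*

*Proof.* Write $\hat\Pi=uu^\top$ and $v=\mathbf 1_Q/\sqrt{|Q|}$. Then $(u^\top v)^2\ge1/2$. Let $b$ maximize $u^\top b$ over $K$.

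Some $\beta_j$ has length at least $\sqrt{\lambda^*}$, and $K$ is symmetric. So $\|b\|_2\ge u^\top b\ge\sqrt{\lambda^*/2}-\varrho$. By (A1), the vector $b/\|b\|_2$ is within $o(1)$ of $v$ or of $-v$.

Take $\hat Q=\{j:|b_j|\ge\|b\|_2/(2\sqrt k)\}$. Each element of $\hat Q\triangle Q$ contributes at least $(1/4-o(1))/k$ to that squared distance, which proves the claim. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

*Part 1.* Let $\ell_1\le\dots\le\ell_d$ be the eigenvalues of $B$, with unit eigenvectors $u_i$. Since $\ell_i^{-1/2}u_i\in\mathcal S\subseteq K$, property (A1) gives
$$\varepsilon(\hat\Pi)=2\sum_{i\le m}\|(I-\Pi^*)u_i\|_2^2\le2\varrho^2\sum_{i\le m}\ell_i .$$

Put $V=\sum_j\mu_j\hat\beta_j\hat\beta_j^\top$. The outer inclusion gives $\mathrm{Tr}(BV)\le d$. For a unit $u\in\mathcal I$, Minkowski's inequality gives $(u^\top Vu)^{1/2}\ge\sqrt{\lambda^*}-\varrho$. By the min-max principle, $V\succeq(\sqrt{\lambda^*}-\varrho)^2\Pi'$, where $\Pi'$ projects on $m$ principal eigenvectors of $V$. Therefore
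$$\sum_{i\le m}\ell_i\le\mathrm{Tr}(B\Pi')\le\frac d{(\sqrt{\lambda^*}-\varrho)^2},$$
and the claim follows.

*Part 2.* By Kashin's theorem [17], some $d$-dimensional subspace of $\mathbb R^{2d}$ satisfies $\|c\|_1\le\sqrt{2d}\,\|c\|_2\le C_1\|c\|_1$, with $C_1$ absolute. Choose $G_0$ with this kernel. Choose $U_0$ to act on it as $\sqrt{2d}\,\varrho$ times an isometry onto $\mathbb R^d$. The resulting polytope $K_0$ lies between the centered balls of radii $\varrho/C_1$ and $\varrho$.

Let $v$ be uniform on the unit sphere. Append the column $\sqrt{\lambda^*}v$ to $U_0$ and a zero column to $G_0$. Then $K=\mathrm{conv}(K_0\cup\{\pm\sqrt{\lambda^*}v\})$ satisfies (A1) and (A2) with $\mathcal I=\mathbb Rv$.

Run the procedure on $K_0$ instead of $K$. Its probes and its output direction $u$ are then independent of $v$. A probe inside $K_0$ has the same projection on both sets. For a probe $\xi\notin K_0$ with projection $b$, put $\nu=(\xi-b)/\|\xi-b\|_2$. Then
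$$\nu^\top b=\max_{x\in K_0}\nu^\top x\ge\varrho/C_1 .$$
If $|\nu^\top v|\le1/(C_1\sqrt\kappa)$, then $\nu^\top x\le\nu^\top b$ on all of $K$, so $b$ is also the projection on $K$.

Success on $K$ thus requires either that this condition fails for one of the $J$ probes, or that $(u^\top v)^2\ge1/2$. Apply the bound $\mathbb P(|e^\top v|\ge t)\le2\exp(-dt^2/2)$, valid for every unit vector $e$, to these $J+1$ events. ∎

### B.2 Proof of Theorem 2

*Part 1.* Put $F=(I-\Pi^*)U$. By (A1), $\|Fc\|_2\le\varrho\|c\|_1$ on $\ker G$.

For $\zeta\in\{\pm1\}^d$, the Hahn–Banach theorem gives $a_\zeta\in\mathbb R^L$ with $\|a_\zeta\|_\infty\le\sqrt d\,\varrho$ and $a_\zeta^\top c=\zeta^\top Fc$ on $\ker G$. Let $F'=\mathbb E[\zeta a_\zeta^\top]$, with $\zeta$ uniform. Then $F'=F$ on $\ker G$, so $F'=F-\Lambda G$ for some $\Lambda$. The coordinates of $\zeta$ are orthonormal, so by Bessel's inequality each column of $F'$ has length at most $\sqrt d\,\varrho$. Since $(I-\Pi^*)(U-\Lambda G)=(I-\Pi^*)F'$, we get $\delta\le\sqrt d\,\varrho$.

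Now let $\Lambda$ attain $\delta$, and let $\tilde F=(I-\Pi^*)(U-\Lambda G)$ have columns $\tilde f_l$. If $W$ is feasible, its columns $w_l$ lie in $\ker G$, and $WG^\top=0$. We replace only one of the two factors $F$ by $\tilde F$:
$$\mathrm{Tr}[FWF^\top]=\mathrm{Tr}[FW\tilde F^\top]=\sum_l\tilde f_l^\top Fw_l\le\delta\varrho\sum_l\|w_l\|_1\le\delta\varrho .$$
Thus $\Phi(\Pi^*)\le\varrho\delta$ and $\Phi(\hat P)\le\varrho\delta+\varrho^2$.

The matrix $cc^\top$ is feasible for each $c\in\mathcal C$. Hence
$$\beta_j^\top(I-\hat P)\beta_j\le2\Phi(\hat P)+2\varrho^2\le2(\varrho\delta+2\varrho^2).$$
Among projectors of rank $m$, $\hat\Pi$ is nearest to $\hat P$ in Frobenius norm. Also $\mathrm{Tr}\hat P^2\le m$. Therefore
$$\varepsilon(\hat\Pi)\le4\,\mathrm{Tr}[(\hat P-\Pi^*)^2]\le8\,\mathrm{Tr}[(I-\hat P)\Pi^*],$$
and (2) completes this part.

*Part 2.* Here $\varepsilon(\hat\Pi)\le1/2$. The nonzero eigenvalues of $\hat\Pi-\Pi^*$ come in opposite pairs, so $\|\hat\Pi-\Pi^*\|_{\rm op}\le1/2$.

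The set $\hat\Pi K$ spans the range of $\hat\Pi$. Otherwise a unit vector $u$ in that range would be orthogonal to $K$. This would give $\varrho^2\ge\sum_j\mu_j(u^\top\beta_j)^2\ge\lambda^*/4$, contrary to the assumption on $\kappa$.

For a compact set spanning an $m$-dimensional space, the algorithm of [2] finds $m$ of its points such that every point of the set is their linear combination with coefficients in $[-2,2]$. It uses polynomially many linear optimizations over the set. Apply it to $\hat\Pi K$, and let $b_1,\dots,b_m\in K$ be the preimages returned by the linear programs. Let $\tilde\Pi$ project on their span.

For $b\in K$, choose $|t_i|\le2$ so that $e=b-\sum_it_ib_i$ satisfies $\hat\Pi e=0$. Then
$$\|e\|_2\le\|(I-\Pi^*)e\|_2+\tfrac12\|e\|_2\le(2m+1)\varrho+\tfrac12\|e\|_2 .$$
It follows that $\|(I-\tilde\Pi)\beta_j\|_2\le(4m+3)\varrho\le7m\varrho$. By (2), $\varepsilon(\tilde\Pi)\le98m^2/\kappa$. ∎

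### B.3 Proof of Theorem 3

**Construction.** Split the vertices into two fixed halves. Let $Z\in\{\pm1\}^{d\times d}$ record the edges between them, with $+1$ for an edge. Let $R$ and $S$ be the rows and columns that belong to the clique. With probability $1-o(1)$ both have size $(1+o(1))k$, and we condition on such sets. The matrix $Z$ is obtained from a matrix $Z^0$ of independent signs by setting the entries in $R\times S$ to one.

Define matrices $H$ and $H^0$, with columns indexed by pairs $\{j,j'\}$ of distinct indices, by
$$H_{i,\{j,j'\}}=Z_{ij}Z_{ij'},\qquad H^0_{i,\{j,j'\}}=Z^0_{ij}Z^0_{ij'} .$$
Draw an independent sign matrix $\Xi$ of the same size, and set
$$U=[\,H,\ 0\,],\qquad G=[\,d^{-1/2}\Xi,\ I\,],\qquad \mathcal I=\mathbb R\mathbf 1_R .$$
Then
$$K=\{Hw:\ \|w\|_1+d^{-1/2}\|\Xi w\|_1\le1\}.$$
Call such $w$ admissible. Each estimate below holds with probability $1-o(1)$. By (5), every admissible $w$ satisfies
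$$\|w\|_1\le1,\qquad \sqrt d\,\|w\|_2\le C\sqrt{\log d}. \tag{7}$$

**Property (A1).** We sort the pairs by their number of elements in $S$. Let $t(w)=\sum_{\alpha\subset S}w_\alpha$. Let $y_j=\sum_{j'\in S}w_{\{j,j'\}}$ for $j\notin S$, and $y_j=0$ for $j\in S$. Let $w'$ be the restriction of $w$ to the pairs disjoint from $S$. Then
$$(Hw)_i=\begin{cases}(H^0w)_i,&i\notin R,\\ t(w)+(Z^0y)_i+(H^0w')_i,&i\in R.\end{cases}$$
Moreover $\|y\|_1\le\|w\|_1$ and $\|y\|_2\le\sqrt{|S|}\,\|w\|_2$.

Distinct products of independent signs are orthonormal. So Lemma 2 applies to $H^0$, and also to the submatrix of $Z^0$ with rows in $R$. Using $k\le\sqrt d$ and (7), we obtain for all admissible $w$
$$\|Hw-t(w)\mathbf 1_R\|_2\le\big(4\sqrt d+2\sqrt{|R||S|}\big)\|w\|_2+C\log^2d\,\|w\|_1\le C\log^2d=:\varrho. \tag{8}$$

**Property (A2).** Let $w^\circ$ be the uniform probability vector on the pairs inside $S$. For large $d$ we have $\|w^\circ\|_2\le2/k$, so (6) gives $d^{-1/2}\|\Xi w^\circ\|_1\le4\sqrt d/k$. Hence $w=kw^\circ/(5\sqrt d)$ is admissible.

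Take $\hat\beta_1=Hw$ and $\beta_1=t(w)\mathbf 1_R$. They are within $\varrho$ of each other by (8), and
$$\|\beta_1\|_2^2=\frac{k^2|R|}{25d}\ge\frac{k^3}{26d}=:\lambda^* .$$
Thus $\kappa\ge k^3/(C_0d\log^4d)$ for an absolute $C_0$, and $\kappa\to\infty$.

**Finding the clique.** Run the procedure and apply Lemma 3. With probability at least $1/2-o(1)$, this gives $\hat R$ with $|\hat R\triangle R|=o(k)$.

Every clique vertex then has at least $k-o(k)$ neighbours in $\hat R$. By Hoeffding's inequality and a union bound, every other vertex has at most $0.6k$ neighbours in $R$, hence at most $0.6k+o(k)$ in $\hat R$. The clique is therefore the set of vertices with at least $3k/4$ neighbours in $\hat R$.

For the last assertion, let $\kappa_0=o(\sqrt d/\log^4d)$ and take
$$k=\big\lceil\max\{d^{2/5},\,(C_0\kappa_0\,d\log^4d)^{1/3}\}\big\rceil=o(\sqrt d). \qquad∎$$

### B.4 Proof of Theorem 4

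Write $X_i=\xi_i+a\sigma_i\mathbf 1_S$, with independent standard normal vectors $\xi_i$ and labels $\sigma_i\in\{0,\pm1\}$. Let $R=\{i:\sigma_i\ne0\}$. Since $k\sqrt d/2\le pN\le d$, with probability $1-o(1)$ we have
$$pN/2\le|R|\le2d .$$
We condition on such labels. For $w$ indexed by triples, define $g_w(x)=\sum_\alpha w_\alpha\prod_{j\in\alpha}\tanh x_j$ and
$$\Gamma w=\frac1N\sum_iX_ig_w(X_i),\qquad \Delta w=\frac1N\sum_i\nabla g_w(X_i),$$
$$t(w)=\frac aN\sum_{i\in R}\sigma_ig_w(X_i),\qquad \hat\Sigma=\frac1N\sum_iX_iX_i^\top .$$
Note that $|g_w|\le\|w\|_1$ and $\|\nabla g_w\|_2\le\sqrt3\,\|w\|_1$.

**Lemma 4.** *With probability $1-o(1)$, we have $\|\hat\Sigma-I\|_{\rm op}\le Cd^{-1/2}$ and*
$$\|\Gamma w-t(w)\mathbf 1_S\|_2+\|\Delta w\|_2\le C\,\frac{\log d}d\,\|w\|_*\quad\text{for all }w. \tag{9}$$

*Proof.* Standard bounds on Gaussian singular values give two facts with probability $1-o(1)$. First, $\|N^{-1}\sum_i\xi_i\xi_i^\top-I\|_{\rm op}\le Cd^{-1/2}$. Second, the matrix with columns $\xi_i$, $i\in R$, has norm at most $C\sqrt d$. The remaining terms of $\hat\Sigma$ then have norm at most
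$$N^{-1}\big(C\sqrt{d|R|k}+|R|k\big)\le Cd^{-1/2}.$$

For (9), observe that $\Gamma w-t(w)\mathbf 1_S=N^{-1}\sum_i\xi_ig_w(X_i)$. The indices in $R$ contribute to the left side of (9) at most
$$N^{-1}\big(C\sqrt{d|R|}+\sqrt3\,|R|\big)\|w\|_1\le C\|w\|_1/d .$$

For the other indices, $X_i=\xi_i$. Fix a unit $u\in\mathbb R^d$ and a $d$-sparse unit $w$, so that $\|w\|_1\le\sqrt d$. For a standard normal $\xi$, consider
$$Y=(u^\top\xi)\,g_w(\xi),\qquad Y'=u^\top\nabla g_w(\xi).$$
Both have mean zero, because every term in their expansions is odd in some coordinate.

Given the absolute values of the coordinates of $\xi$, the variable $g_w(\xi)$ is a multilinear cubic polynomial in independent signs. Its coefficient vector has length at most one. Bonami's inequality therefore gives $\mathbb Eg_w^4\le9^3$. For integers $r\ge2$,
$$\mathbb E|Y|^r\le d^{(r-2)/2}\big(\mathbb E|u^\top\xi|^{2r}\big)^{1/2}\big(\mathbb Eg_w^4\big)^{1/2}\le27\,r!\,d^{(r-2)/2}.$$
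Also $|Y'|\le\sqrt{3d}$, and by orthogonality
$$\mathbb EY'^2\le\sum_j\mathbb E(\partial_jg_w)^2\le\sum_j\sum_{\alpha\ni j}w_\alpha^2=3 .$$
By Bernstein's inequality, a sum of at most $N$ independent copies of either variable exceeds $C(\sqrt{N\tau}+\sqrt d\,\tau)$ in absolute value with probability at most $2e^{-\tau}$.

These sums are bilinear in $(u,w)$. There are at most $d^{3d}$ supports of size $d$. For each support, $1/4$-nets of the two spheres give at most $9^{2d}$ pairs, and the supremum is at most twice the maximum over those pairs. Take $\tau=Cd\log d$ and divide by $N=d^2$. This bounds the contribution of the indices outside $R$ by $Cd^{-1/2}\log d$, uniformly over $d$-sparse unit vectors $w$. Now (4) with $s=d$ gives (9). ∎

**Property (A1).** Write $c=(w,z)$ according to the two groups in (3). Let $\Xi$ have columns $\Xi_\alpha$, and put $y=d^{-1/2}\Xi w+z$. The combined test function is $g_w(x)+y^\top x$, so
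$$Gc=\Gamma w+\hat\Sigma y,\qquad Uc=\Delta w+y .$$
Thus $Gc=0$ is equivalent to $y=-\hat\Sigma^{-1}\Gamma w$. Since $|t(w)|\le2\|w\|_1/d$ and $\sqrt k\le d^{1/4}$, Lemma 4 then gives
$$\|y\|_2\le Cd^{-3/4}\|w\|_*,\qquad \|y\|_1\le Cd^{-1/4}\|w\|_* . \tag{10}$$
For $c\in\mathcal C$, inequality (5) yields
$$\|w\|_*\le C\sqrt{\log d}\,\big(\|w\|_1+\|z\|_1+\|y\|_1\big)\le C\sqrt{\log d}\,\big(1+d^{-1/4}\|w\|_*\big).$$
Hence $\|w\|_*\le C\sqrt{\log d}$ for large $d$. Finally, $Uc=\Delta w-\Gamma w+(I-\hat\Sigma)y$. By Lemma 4 and (10),
$$\|Uc+t(w)\mathbf 1_S\|_2\le Cd^{-1}\log^{3/2}d=:\varrho\quad\text{for all }c\in\mathcal C. \tag{11}$$

**Property (A2).** Let $w$ be half the uniform probability vector on the triples inside $S$. Then $\sqrt d\,\|w\|_2\le C\sqrt d\,k^{-3/2}=o(1)$. Set $y=-\hat\Sigma^{-1}\Gamma w$ and $z=y-d^{-1/2}\Xi w$. By (6) and (10), $\|z\|_1=o(1)$, so $c=(w,z)\in\mathcal C$.

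The function $g_w$ is odd, and the vectors $\sigma_iX_i$, $i\in R$, are independent with law $\mathcal N(a\mathbf 1_S,I)$. So the variables $\sigma_ig_w(X_i)$ are independent and bounded by one. Their mean is $\bar a^3/2$, where
$$\bar a=\int\tanh(a+x)\,\phi(x)\,dx\ge a/C$$
and $\phi$ is the standard normal density. Since $|R|\ge pN/2\ge\sqrt d$ for large $d$, Hoeffding's inequality gives $t(w)\ge a^4p/C$ with probability $1-o(1)$.

Take $\hat\beta_1=Uc$ and $\beta_1=-t(w)\mathbf 1_S$. They are within $\varrho$ of each other by (11), and
$$\|\beta_1\|_2^2\ge\frac{a^8p^2k}C\ge\frac{k^3}{Cd^3\log^4d}=:\lambda^* .$$
This proves the first part.

**The reduction.** Let $Z$ be the $n\times d$ sign matrix of a random bipartite graph with a planted biclique on $d$ rows and on a set $S$ of $k$ columns. Since $k=o(\sqrt d)$, we have $d=o(\sqrt n)$, so the conjecture applies.

Keep the first $N$ rows. We use the comparison of sampling with and without replacement from an urn with two colours [9]. It shows that the indicators of planted rows are within total variation $4N/n=o(1)$ of independent Bernoulli variables with mean $p$.

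Next we turn signs into normal variables, as in [18]. Let $f(x)=\min\{\phi(x-a),2\phi(x)\}$ and write $\int f=1-\omega$. For large $d$,
$$\omega\le\mathbb P\big(\mathcal N(0,1)>a^{-1}\log2-a/2\big)\le d^{-18}.$$
Independently replace each entry $+1$ by a draw from $f/(1-\omega)$, and each entry $-1$ by a draw from $(2\phi-f)/(1+\omega)$. Both densities can be sampled by rejection from $\phi$, with acceptance probability close to $1/2$. Within total variation $\omega$, a planted entry becomes $\mathcal N(a,1)$ and a uniform sign becomes $\mathcal N(0,1)$.

Multiply each row by an independent uniform sign. Given $S$, the result is within total variation $o(1)$ of a sample of size $N$ from $\mathbb P_S$.

Suppose that an estimator as in the second part exists. Draw $\Xi$, run the estimator, and apply the first part together with Lemma 3. With probability at least $1/2-o(1)$, we obtain $\hat S$ with $|\hat S\triangle S|=o(k)$.

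The planted rows of $Z$ then have sum at least $k-o(k)$ over $\hat S$. With probability $1-o(1)$, all other rows have sum at most $k/4$ over $S$, hence at most $k/4+o(k)$ over $\hat S$. The threshold $k/2$ therefore identifies the planted rows. With probability $1-o(1)$, the columns equal to one on all those rows are exactly $S$. We have found the biclique, contrary to the conjecture. ∎
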